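# On the Inapproximability of Sparse Coding with Permuted Sensors in Orthogonal Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sensor permutation problem, one is given a dictionary with $m$ rows and a collection of signals, and seeks a common reordering of the signal entries that makes the representations as sparse as possible. If the dictionary has full row rank, leaving the entries in place approximates the optimum within a factor of $m$. We show that this guarantee is essentially best possible: for every fixed $\varepsilon>0$, approximation within $(1-\varepsilon)m$ is strongly NP-hard, even if the dictionary is an orthonormal basis and some reordering makes every signal 1-sparse. Moreover, unless NP $\subseteq$ BPP, no efficient algorithm achieves the factor $m^{1/2-\varepsilon}$ when the dictionary is fixed to be the Walsh–Hadamard basis. Both results use polynomially many signals. For a single signal and an orthonormal basis given as input, the factor $m^{1-\varepsilon}$ is NP-hard, whereas any constant fraction of $m$ is achievable for large $m$.

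## I. Introduction

Sparse signal models usually presume that every measurement can be attributed to the sensor that produced it. Emiya, Bonnefoy, Daudet and Gribonval [1] dropped this assumption and proposed to recover the order of the sensors from sparsity. Given a dictionary $A\in\mathbb Q^{m\times n}$ and signals $Y\in\mathbb Q^{m\times p}$, the resulting *sensor permutation problem* is

$$
\min_{P,X}\ \|X\|_0\quad\text{s.t.}\quad AX=PY,\ \ P\in\mathcal P_m. \tag{SP}
$$

Here $\mathcal P_m$ is the set of $m\times m$ permutation matrices and $\|X\|_0$ is the number of nonzero entries of $X$. We write OPT for the optimal value. The problem is a restricted form of dictionary learning, in which only the order of the dictionary's rows is unknown.

If $\operatorname{rank}A=m$, there is an obvious approximation algorithm: take $P=I$ and expand the signals in any $m$ independent columns of $A$. Each nonzero signal then uses at most $m$ coefficients, while it needs at least one in every solution. The approximation ratio is therefore at most $m$.

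In his study of dictionary learning, Tillmann [2, Theorem 7] proved that (SP) cannot be approximated within $(1-\varepsilon)\ln m$ unless P = NP, nor within $2^{\log^{1-\varepsilon}m}$ unless NP has quasi-polynomial-time algorithms. His instances have a single all-ones signal, so the permutation has no effect and all the difficulty lies in sparse recovery.

The same route now gives more. In a recent preprint, Hair and Sahai [3, Theorem 1.6] show that the sparsest nonzero vector in a subspace of $\mathbb R^n$ is NP-hard to approximate within $n^{1-\varepsilon}$. Guessing a nonzero coordinate, setting it to one, and making the right-hand side all-ones by row operations rules out the factor $m^{1-\varepsilon}$ for (SP). This is the strongest bound we know how to derive from the literature for dictionaries of full row rank. Without the rank condition, feasibility alone is NP-hard [4], [5]. Recovery from random measurements is treated in, e.g., [6], [7].

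Reductions from sparse recovery have two limitations. They cannot give a factor linear in $m$, because enumerating small supports approximates sparse recovery within any constant fraction of $m$. They also say nothing about bases, for which sparse recovery just means solving a linear system.

In this note, we derive hardness from the permutation itself. Section II shows that the ratio $m$ is optimal, including its leading constant, already for orthonormal bases, unless P = NP. That proof constructs the basis. Section III shows that a classical transform is also hard: for the Walsh–Hadamard basis, a randomized reduction rules out the factor $m^{1/2-\varepsilon}$. We are not aware of an earlier hardness result for (SP) with this basis. None of our proofs relies on [3].

**Remark 1.** A gap problem is *strongly* NP-hard if it remains NP-hard when all numerators and denominators are bounded by a polynomial in the dimensions. The assumption NP $\not\subseteq$ BPP says that NP-complete problems have no polynomial-time randomized algorithms with bounded error. Polynomial bounds may depend on the fixed parameter $\varepsilon$. We call the row indices of $Y$ *sensors* and write $[k]=\{1,\dots,k\}$. For $M=2^d$, the Walsh–Hadamard matrix is $W_M=((-1)^{\langle x,\xi\rangle})_{x,\xi\in\mathbb F_2^d}$, and its columns are the *Walsh functions*.

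## II. The Approximation Threshold

For an orthogonal matrix $A$, the permutation determines $X=A^\top PY$, so it is the only unknown.

### A. Many Signals

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Given an orthogonal matrix $A\in\mathbb Q^{m\times m}$ and a matrix $Y\in\mathbb Z^{m\times p}$ without zero columns, it is strongly NP-hard to distinguish*

$$
\mathrm{OPT}=p\qquad\text{from}\qquad \mathrm{OPT}>(1-\varepsilon)\,mp .
$$

*In particular, (SP) has no polynomial-time $(1-\varepsilon)m$-approximation on these instances unless P = NP.*

We reduce from Label Cover. An instance is a bipartite graph with a nonempty relation $C_e\subseteq[R]^2$ for each edge $e=vw$, where $v$ is the left endpoint. A labeling of the vertices by elements of $[R]$ *satisfies* $e$ if the pair of labels of $v$ and $w$ lies in $C_e$. The PCP theorem and parallel repetition, applied to formulas with boundedly many occurrences of each variable, give the following.

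**Proposition 3** ([8], [9]; see [10, Section 2]). *For every $\eta>0$ there are constants $R$ and $D$ such that, for Label Cover instances of maximum degree at most $D$, it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most an $\eta$-fraction of them.*

As in reductions to quadratic assignment [11], the label of a vertex will be encoded by the place to which it is moved. We arrange that a satisfied edge can be represented with one coefficient, while a violated edge needs almost $m$.

*Proof of Theorem 2.* Apply Proposition 3 with $\eta=\varepsilon/2$. We may assume that $D\ge16$ is a power of two. Put $K=9DR^2$ and $c=13D+2K$, and number the edges $e=1,\dots,p$. Taking disjoint copies of the instance ensures $p\ge c$.

*Step 1: Orthogonal atoms.* For each vertex $v$ and label $\alpha$, create a block $B_{v,\alpha}$ of $D$ sensors. Assign distinct columns $h_{v,e}$ of $W_D$ to the edges $e$ at $v$. For each edge $e=vw$ and each $(\alpha,\beta)\in C_e$, define an *atom* $z_{e,\alpha,\beta}$ as follows. All unspecified entries are zero.

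1. The atom equals $2h_{v,e}$ on $B_{v,\alpha}$ and $3h_{w,e}$ on $B_{w,\beta}$.
2. At this point, atoms of different edges are orthogonal, and two distinct atoms of the same edge have inner product $g\in\{0,4D,9D\}$. For each pair of the latter kind, create $g$ sensors on which one atom equals $1$ and the other equals $-1$.
3. Give each atom private sensors with values $\pm1$, until it has exactly $K$ entries equal to $1$ and $K$ entries equal to $-1$. Since $9D(R^2-1)<K$, each atom receives a private sensor with value $1$.
4. Give each atom of $e$ five more private sensors. One has value $16p-4e$. The others have nonnegative values divisible by $4$ whose squares sum to $16e(8p-e)-c$. Use the same five values for all atoms of $e$.

The number $16e(8p-e)-c$ is a positive multiple of $16$ and is less than $112p^2$. The four values therefore exist by Lagrange's four-square theorem, can be found by enumeration, and are smaller than $12p\le16p-4e$.

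The atoms are now pairwise orthogonal and all have norm $16p$. The largest absolute entry of an atom of $e$ is the positive number $16p-4e$. Entries of absolute value $2$ or $3$ occur only in its two blocks.

*Step 2: The signals.* For $e=vw$, let $y_e$ equal $2h_{v,e}$ on $B_{v,1}$, $3h_{w,e}$ on $B_{w,1}$, and zero on all other blocks. Outside the blocks, let $y_e$ agree with an arbitrary atom of $e$. Set $Y=[y_1,\dots,y_p]$.

Suppose a labeling $\lambda$ satisfies all edges. Exchange $B_{v,1}$ with $B_{v,\lambda(v)}$ for every $v$. Each sensor created in items 2–4 belongs to a single edge, and all atoms of that edge have the same multiset of values on its sensors. We can thus permute these sensors separately for each edge. This gives a permutation $P$ with

$$
Py_e=z_{e,\lambda(v),\lambda(w)}\qquad\text{for all } e=vw. \tag{1}
$$

Conversely, let $P$ be any permutation. Put $\lambda_P(v)=\alpha$ if $P$ moves the first sensor of $B_{v,1}$ into $B_{v,\alpha}$, and put $\lambda_P(v)=1$ if there is no such $\alpha$. We claim that

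$$
Py_e\in\operatorname{span}\{\text{atoms}\}\quad\Longrightarrow\quad \lambda_P\text{ satisfies } e. \tag{2}
$$

Indeed, write $Py_e$ as a combination of atoms. The private entries equal to $1$ show that all coefficients are integers. Since $\|y_e\|_2=16p$, their squares sum to one. So $Py_e$ is an atom or the negative of one, and its largest absolute entry shows that $Py_e=z_{e,\alpha,\beta}$ for some $(\alpha,\beta)\in C_e$. The entries of absolute value $2$ and $3$ then give $\lambda_P(v)=\alpha$ and $\lambda_P(w)=\beta$. This argument is unaffected by adding sensors on which all atoms and signals vanish.

*Step 3: Completion to a basis.* Let $a_1,\dots,a_N$ be the atoms divided by $16p$, so $N\le R^2p$. Add at least $N$ zero sensors and list them first. The total number $m$ of sensors is specified below. With $u_j$ denoting the $j$-th unit vector, define

$$
G=I-\sum_{j=1}^N (u_j-a_j)(u_j-a_j)^\top .
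$$

The vectors $u_j-a_j$ are pairwise orthogonal and have squared norm $2$. Hence $G$ is symmetric and orthogonal, and $Gu_j=a_j$ for $j\le N$.

Each atom and each signal has at most $2D+2K+5$ nonzero entries, and each sensor lies in the support of at most $DR^2$ atoms. Consequently there is a constant $k$, depending only on $D$ and $R$, such that $\|GPy_e\|_0\le k$ for all $P$ and $e$. Add just enough zero sensors to also have $m\ge(N+2k)/\eta$.

Let $\Pi$ be the orthogonal projector of $\mathbb R^{m-N}$ onto the space of vectors $(f(1),\dots,f(m-N))$, where $f$ ranges over the polynomials of degree less than $k$. Our dictionary is the orthogonal matrix

$$
A=G\begin{pmatrix}I_N&0\\0&I-2\Pi\end{pmatrix}.
$$

We have $\Pi=U(U^\top U)^{-1}U^\top$ for an integer Vandermonde matrix $U$ with $k$ columns. The entries of $A$ thus have the common denominator $(16p)^2\det(U^\top U)\le m^{O(k^2)}$. The construction takes polynomial time, and all its numbers are polynomially bounded.

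*Step 4: The gap.* The first $N$ columns of $A$ are $a_1,\dots,a_N$. If all edges can be satisfied, then (1) gives $\mathrm{OPT}=p$.

Otherwise, fix any $P$. By (2), at least $(1-\eta)p$ of the vectors $Py_e$ lie outside the span of the atoms. For such an edge, the last $m-N$ entries of $GPy_e$ form a nonzero vector $\rho$ with $\|\rho\|_0\le k$.

Some polynomial of degree less than $k$ vanishes at all but exactly one point of the support of $\rho$, so $\Pi\rho\ne0$. As $\Pi\rho$ lists the values of a nonzero polynomial of degree less than $k$, it has fewer than $k$ zeros. Therefore

$$
\|A^\top Py_e\|_0\ \ge\ \|\rho-2\Pi\rho\|_0\ >\ m-N-2k\ \ge\ (1-\eta)m .
$$

Summing over these edges gives $\mathrm{OPT}>(1-\eta)^2mp\ge(1-\varepsilon)mp$. ∎

**Remark 4.** Theorem 2 also holds for the relaxed constraint $\|AX-PY\|_2\le\delta$ considered in [2], for every fixed $\delta>0$. Let $\Delta$ be a common denominator of the entries of $A$, and multiply $Y$ by an integer larger than $\delta\Delta$. Every nonzero entry of $A^\top PY$ then exceeds $\delta$ in absolute value, so the corresponding entry of a feasible $X$ is nonzero.

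### B. A Single Signal

The instances in [2] have $p=1$. In that case a linear factor is achievable with any leading constant, but the exponent of $m$ cannot be lowered even for orthonormal bases, unless P = NP. The reduction builds on the use of partition problems in [4], [5].

**Proposition 5.** *Let $p=1$ and $\operatorname{rank}A=m$. For every fixed $c\in\mathbb N$, (SP) can be approximated within $\max\{1,m/c\}$ in polynomial time. For every fixed $\varepsilon\in(0,1)$, approximation within $m^{1-\varepsilon}$ is strongly NP-hard, even if $A$ is orthogonal.*

*Proof.* Let $y\neq0$ be the signal. For every set of $s<c$ independent columns of $A$, choose $s$ rows on which they form an invertible matrix. Try all $m^s$ assignments of entries of $y$ to these rows, solve for the coefficients $x$, and test whether $Ax$ is a rearrangement of $y$. This finds an optimal solution if $\mathrm{OPT}<c$. Otherwise the obvious algorithm has ratio at most $m/c$.

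For hardness, we use 4-Partition [12]. After an affine change of the numbers, this strongly NP-complete problem asks whether $4N$ integers, not all zero, can be split into quadruples of sum zero. Let $M\ge N$ be a power of four, put $m=3N+M$, and let $y$ list the integers followed by zeros.

Let $G$ be block diagonal with $N$ blocks $W_4/2$ and one identity block. Reorder its columns so that the $3N$ columns of sum zero come first, and set $A=G\operatorname{diag}(I_{3N},W_M/\sqrt M)$.

If the partition exists, then $\mathrm{OPT}\le3N$. If not, then for every $P$, the last $M$ entries of $G^\top Py$ form a nonzero vector $\rho$ with $\|\rho\|_0\le4N$. The uncertainty principle $\|\rho\|_0\|W_M\rho\|_0\ge M$ [13] gives $\mathrm{OPT}\ge M/(4N)$. The gap $M/(12N^2)$ exceeds $m^{1-\varepsilon}$ once $M$ is a sufficiently large polynomial in $N$. ∎

## III. The Walsh–Hadamard Basis

In Theorem 2, the dictionary encodes the constraints of the hard instance. We now fix the dictionary, so that the entire instance must be encoded in the signals.

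**Theorem 6.** *Fix $\varepsilon\in(0,1/2)$. Unless NP $\subseteq$ BPP, no deterministic or randomized polynomial-time algorithm approximates (SP) within $m^{1/2-\varepsilon}$, even if $A=W_m$ and $Y\in\{-3,\dots,3\}^{m\times p}$, with $p$ polynomial in $m$.*

For a real function $f$ on a binary cube, let $\operatorname{sp}(f)$ be the number of its nonzero *Walsh coefficients* $\sum_x f(x)\chi(x)$, where $\chi$ ranges over the Walsh functions. We need the following consequence of the restricted isometry property of subsampled Walsh matrices.

**Proposition 7** ([14, Theorem 12.31], building on [15]). *There is an absolute constant $C$ with the following property. Let $q=2^b$, and draw at least $Cs\ln^4q$ independent uniform points of $\mathbb F_2^b$. With probability at least $1-q^{-\ln^3q}$, no nonzero function $f$ with $\operatorname{sp}(f)\le s$ vanishes at all these points.*

Call a set on which no such function vanishes *$s$-determining*. The proposition also applies to a uniformly random subset of a given size at least $Cs\ln^4q$, since we can keep drawing until that many distinct points have appeared. The next lemma is the usual distance bound for tensor product codes.

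**Lemma 8.** *Let $J\subseteq\Sigma=\mathbb F_2^b$ be $s$-determining. If a nonzero function $f$ on $\Sigma^r$ vanishes at every point that has a coordinate in $J$, then $\operatorname{sp}(f)>s^r$.*

*Proof.* Transforming in all coordinates except the $k$-th preserves the vanishing for $x_k\in J$. Hence each axis-parallel line in the array of Walsh coefficients of $f$ is either zero or has more than $s$ nonzero entries. A nonzero line in direction $r$ meets more than $s$ nonzero slices, each of which has the same property in dimension $r-1$. The claim follows by induction. ∎

We reduce from 3-colorability, which is NP-complete [12]. Let $(V,E)$ be a graph with $N$ vertices and at least one edge, and fix $r\ge3$. Split each vertex into $r+1$ *shares*, forming the set $\mathcal V=V\times\{0,\dots,r\}$. An *assignment* gives each share a value in $\{1,2,3\}$, and the color of a vertex is the sum of its shares modulo $3$. Let $\mathcal V_e$ consist of the $2r+2$ shares of the endpoints of $e$. An assignment *satisfies* $e$ if these endpoints have different colors.

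Put $a=\max\{r,\lceil\log_3N\rceil\}$ and $F=6\cdot3^{a(r+2)}$. For an edge $e$ and a set $Z$ of at most $r$ shares, let $L(e,Z)$ be a list of length $F$ containing every assignment of $\mathcal V_e\cup Z$ that satisfies $e$ equally often. This is possible because there are $2\cdot3^{j-1}$ such assignments, where $j=|\mathcal V_e\cup Z|\le3r+2$.

Each share takes each value $F/3$ times in this list. To see this, add one to the share modulo $3$ and, if it lies in $\mathcal V_e$, subtract one from another share of the same vertex.

These lists can be computed without knowing a coloring. Nevertheless, they fit together whenever one exists. The idea comes from zero-knowledge proofs [16], [17].

**Lemma 9.** *If the graph is 3-colorable, there are assignments $\sigma_1,\dots,\sigma_F$ of $\mathcal V$ whose restrictions to $\mathcal V_e\cup Z$ form a rearrangement of $L(e,Z)$, for every edge $e$ and every set $Z$ of at most $r$ shares.*

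*Proof.* Identify $V$ with a subset of $\mathbb F_{3^a}\cong\mathbb F_3^a$ and fix a proper coloring. Define one assignment for each permutation of the three colors and each polynomial $g$ over $\mathbb F_{3^a}$ of degree at most $r+1$. The shares $(w,1),\dots,(w,r)$ are the first $r$ coordinates of $g(w)$, and $(w,0)$ is chosen to give $w$ its permuted color.

Pick one of these $F$ assignments uniformly. The endpoints of $e$ receive a uniform pair of distinct colors. The set $\mathcal V_e\cup Z$ involves at most $r+2$ vertices, at which the values of $g$ are independent and uniform. Given the colors, the shares of these vertices are therefore uniform subject to their sums. For a vertex outside $e$, at most $r$ shares are observed, and they are uniform whatever its color. The restriction is thus uniform among the assignments satisfying $e$. ∎

We will place these lists at many sites. A coloring allows them to be aligned, which makes the signals sparse. Conversely, we extract a coloring from any permutation with moderately sparse transforms, even one that moves sensors between sites.

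*Proof of Theorem 6.*

*Step 1: Parameters and random choices.* Choose $r$ such that $(r-3)/(2r+1)\ge1/2-\varepsilon$. Let $\Phi$ be the least power of two with $\Phi\ge F$. Put $\theta=1/(8|E|)$, and let $\ell$ be the least integer with $2^\ell\ge3\Phi^2/\theta^2$. For $q=2^b$ with $b$ a positive multiple of $r$, set

$$
Q=q^r,\qquad s=q^{1-1/r},\qquad m=Q^2\Phi .
$$

Take the least such $q$ with

$$
q\ge18\cdot2^\ell\theta^{-1}\ln m
\qquad\text{and}\qquad
\lfloor q/|\mathcal V|\rfloor\ge Cs\ln^4q. \tag{3}
$$

Then $q$ and $m$ are polynomial in $N$, and $q\ge\Phi\ge\max\{3r+2,\,10|\mathcal V|\}$.

Let $\Sigma=\mathbb F_2^b$ and $\Sigma_0=\mathbb F_2^{rb}$. We make two independent random choices.

- Fix a map $\Sigma\to\mathcal V$ whose fibers have size at least $\lfloor q/|\mathcal V|\rfloor$. Obtain $\psi:\Sigma\to\mathcal V$ by composing it with a uniform permutation of $\Sigma$.
- Choose $\phi:\Sigma_0\to E$ with independent uniform values.

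By Proposition 7 and (3), with probability at least $9/10$,

$$
\psi^{-1}(v)\text{ is $s$-determining for every } v\in\mathcal V. \tag{4}
$$

*Step 2: The signals.* A *site* is a point $x=(x_0,x_1,\dots,x_r)\in\Sigma_0\times\Sigma^r$. Each site has $\Phi$ sensors $(x,i)$. Writing $i$ in binary identifies the sensors with $\mathbb F_2^{\log_2m}$.

Put $Z(x)=\{\psi(x_1),\dots,\psi(x_r)\}$, and call the shares in $\mathcal V_{\phi(x_0)}\cup Z(x)$ *visible* at $x$. Place the list $L(\phi(x_0),Z(x))$ on the first $F$ sensors of $x$ and leave the others blank. For a visible share $v$, let $\lambda_v(x,i)$ be its value at sensor $(x,i)$, with value zero at blank sensors.

Let $T_{k,t}=\{x:x_k=t\}$, which is a binary cube in the remaining coordinates. We form the following multiset of *windows*:

- the pair $(T_{0,t},v)$, once for every $t\in\Sigma_0$ and $v\in\mathcal V_{\phi(t)}$;
- the pair $(T_{k,t},\psi(t))$, repeated $Q/q$ times for every $k\in[r]$ and $t\in\Sigma$.

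There are $(3r+2)Q$ windows. In each window $(T,v)$, the share $v$ is visible throughout $T$. For every window and every Walsh function $\chi$ on $T$, give $Y$ the column

$$
y_{T,v,\chi}(x,i)=
\begin{cases}\chi(x)\,\lambda_v(x,i),&x\in T,\\0,&x\notin T.\end{cases}
$$

The matrix $Y$ has polynomial size and entries in $\{-3,\dots,3\}$.

*Step 3: Colorable graphs.* By Lemma 9, we can permute the sensors within each site so that sensor $i\le F$ carries the restriction of $\sigma_i$. Each signal then becomes the product of $\mathbf 1_T(x)\chi(x)$ and a function of $i$ alone. The first factor has $Q^2/|T|$ nonzero Walsh coefficients, and the second has at most $\Phi$. The $|T|$ signals of a window therefore need at most $m$ coefficients in total. For all $\phi$ and $\psi$, we obtain

$$
\mathrm{OPT}\le(3r+2)Qm\le qQm. \tag{5}
$$

For the rest of the proof, assume that the graph is not 3-colorable, and fix $\psi$ satisfying (4).

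*Step 4: A property of the random map $\phi$.* Put $\Gamma=3\cdot2^\ell q^{r-2}$. Let $\mathcal B$ be the set of all families

$$
\beta=(\beta_{S,k,t}:T_{k,t}\to\mathbb R)_{S\subseteq[\ell],\ k\in[r],\ t\in\Sigma}
$$

whose Walsh coefficients are integers in $[-3m,3m]$, with at most $q\Gamma$ nonzero coefficients in total. This set does not depend on $\phi$. Listing the positions and values of the nonzero coefficients and using (3) gives

$$
|\mathcal B|\le(2^\ell rm\cdot7m)^{q\Gamma}\le m^{3q\Gamma}\le \exp(\theta Q/2). \tag{6}
$$

Next we define a decoding rule. For a real vector $\xi=(\xi_S)_{S\subseteq[\ell]}$ and $c\in\{\pm1\}^\ell$, put

$$
\xi[c]=2^{-\ell}\sum_{S\subseteq[\ell]}\xi_S\prod_{j\in S}c_j .
$$

Let $\operatorname{dec}(\xi)$ be the first nonzero value $\xi[c]$ in the lexicographic order of $c$, provided it exists and lies in $\{1,2,3\}$. Otherwise put $\operatorname{dec}(\xi)=1$.

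Call an edge $e$ *admissible* for $(\beta,t)\in\mathcal B\times\Sigma_0$ if there are functions $g_{S,v}:\Sigma^r\to\mathbb R$, for $S\subseteq[\ell]$ and $v\in\mathcal V_e$, such that

- (a) $\operatorname{sp}(g_{S,v})\le\Gamma/\theta$;
- (b) $g_{S,v}(z)=\beta_{S,k,z_k}(t,z)$ whenever $k\in[r]$ and $\psi(z_k)=v$;
- (c) for all but at most a $\theta$-fraction of $z\in\Sigma^r$, the assignment $v\mapsto\operatorname{dec}((g_{S,v}(z))_S)$ satisfies $e$.

For every $(\beta,t)$, some edge is inadmissible. Suppose otherwise, and choose such functions for each edge. If two edges have a share $v$ in common, then by (b) their versions of $g_{S,v}$ agree at every point with a coordinate in $\psi^{-1}(v)$. By (a) and (3), the difference of the two versions has at most $2\Gamma/\theta\le q^{r-1}=s^r$ nonzero Walsh coefficients. Lemma 8 and (4) show that it is zero. So $g_{S,v}$ does not depend on the edge. Since $|E|\theta<1$, some $z$ avoids the exceptional sets in (c) for all edges. Decoding at this $z$ yields a proper 3-coloring, a contradiction.

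Fix $\beta$, and select one inadmissible edge for each $t$. The number of $t$ for which $\phi(t)$ is the selected edge is binomial with mean $Q/|E|=8\theta Q$. By the Chernoff bound, it is below $4\theta Q$ with probability at most $\exp(-\theta Q)$. We now take a union bound over $\mathcal B$, as in Occam's razor arguments [18]. By (6), with probability at least $1-\exp(-\theta Q/2)\ge9/10$,

$$
\begin{gathered}
\text{for every }\beta\in\mathcal B,\text{ the edge }\phi(t)\text{ is inadmissible}\\
\text{for }(\beta,t)\text{ at }4\theta Q\text{ or more values of }t.
\end{gathered} \tag{7}
$$

*Step 5: Sparse transforms contradict (7).* Suppose that $X=W_m^{-1}PY$ satisfies $\|X\|_0\le q^{r-2}Qm$ for some permutation $P$.

Let $\mathcal H$ be the set of columns of $P^\top W_m$. These are $\pm1$-valued functions on the sensors. Like the Walsh functions, they form a group under pointwise multiplication, and any two distinct sensors are separated by exactly half of them. These are the only facts about $P$ that we use.

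For $h\in\mathcal H$ and a share $v$ visible at $x$, define

$$
f_{h,v}(x)=\sum_i h(x,i)\,\lambda_v(x,i).
$$

Then $\langle h,y_{T,v,\chi}\rangle=\sum_{x\in T}f_{h,v}(x)\chi(x)$. The entries of $mX$ are thus exactly the Walsh coefficients of the restrictions $f_{h,v}|_T$, and they are integers in $[-3m,3m]$. Put

$$
\operatorname{cost}(h)=\frac1Q\sum_{(T,v)}\operatorname{sp}(f_{h,v}|_T),
$$

where the sum runs over the windows with multiplicity. The mean cost over $\mathcal H$ is $\|X\|_0/(Qm)\le q^{r-2}$. For the constant function $h=1$, every $f_{h,v}$ equals $2F$, so its cost is $3r+2\le q^{r-2}$.

Draw $h_1,\dots,h_\ell$ independently and uniformly from $\mathcal H$, and put $h_S=\prod_{j\in S}h_j$. For $S\ne\emptyset$ this product is uniform in $\mathcal H$. Hence the expectation of $\sum_S\operatorname{cost}(h_S)$ is at most $\Gamma/3$.

Call a site *mixed* if two of its sensors have the same sign pattern $(h_1,\dots,h_\ell)$. The expected fraction of mixed sites is at most $\Phi^22^{-\ell}\le\theta^2/3$. By Markov's inequality, we can fix $h_1,\dots,h_\ell$ such that

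$$
\sum_{S\subseteq[\ell]}\operatorname{cost}(h_S)\le\Gamma
\quad\text{and at most a }\theta^2\text{-fraction of sites is mixed.} \tag{8}
$$

Define $\beta_{S,k,t}=f_{h_S,\psi(t)}|_{T_{k,t}}$ for $k\in[r]$. The corresponding windows have multiplicity $Q/q$, so (8) bounds the total number of nonzero coefficients by $q\Gamma$. Thus $\beta\in\mathcal B$.

Call $t\in\Sigma_0$ *good* if at most a $\theta$-fraction of $T_{0,t}$ is mixed and

$$
\sum_{S\subseteq[\ell]}\ \sum_{v\in\mathcal V_{\phi(t)}}\operatorname{sp}(f_{h_S,v}|_{T_{0,t}})\le\Gamma/\theta .
$$

By (8), at most $2\theta Q$ values of $t$ are not good. For a good $t$, set $g_{S,v}(z)=f_{h_S,v}(t,z)$ for $v\in\mathcal V_{\phi(t)}$. Conditions (a) and (b) hold by construction.

To verify (c), let $x=(t,z)$ be a site that is not mixed. For $\xi_S=f_{h_S,v}(x)$ we have

$$
\xi[c]=\sum_i\lambda_v(x,i)\prod_{j=1}^\ell\frac{1+c_jh_j(x,i)}2 .
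$$

This is the value of $v$ at the sensor of $x$ with sign pattern $c$, or zero if that sensor is blank or does not exist. The decoder therefore reads every visible share from the same sensor, namely the nonblank one whose pattern comes first. That sensor carries an assignment satisfying $\phi(t)$, which proves (c).

Hence $\phi(t)$ is admissible for $(\beta,t)$ at all but at most $2\theta Q$ values of $t$, contradicting (7).

*Step 6: The gap.* If the graph is not 3-colorable, then (4) and (7) hold together with probability at least $4/5$, and in that event $\mathrm{OPT}>q^{r-2}Qm$. Since $m\le q^{2r+1}$, the ratio to the bound (5) exceeds

$$
q^{r-3}\ge m^{(r-3)/(2r+1)}\ge m^{1/2-\varepsilon}.
$$

A polynomial-time $m^{1/2-\varepsilon}$-approximation would therefore place 3-colorability in BPP. ∎

**Remark 10.** The matrix $W_m/\sqrt m$ is orthogonal, and the entries of $W_m^{-1}$ have denominator $m$. The scaling in Remark 4 thus extends Theorem 6 to every fixed noise tolerance $\delta>0$, with integer signal entries of size $O(m)$.

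## IV. Concluding Remarks

For dictionaries of full row rank, Theorem 2 determines how far the bounds on (SP) in [2] can be improved. The factor $m$ is achievable, and $(1-\varepsilon)m$ is not, unless P = NP. The unknown order of the sensors accounts for this on its own, since the hard dictionaries are orthonormal bases.

For the Walsh–Hadamard basis, a gap remains between $m^{1/2-\varepsilon}$ and $m$. Our argument stops at the square root because both the number of slices $T_{0,t}$ and their size must exceed the hardness factor. We leave open the correct exponent for this basis, a deterministic reduction, and the case of a single signal.

Finally, all our results concern worst-case instances with exact constraints or a fixed absolute noise tolerance. They do not cover noise proportional to the signal energy, or randomly drawn dictionaries.
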